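# Where the Matching Quantiles Algorithm Stops Under an Elliptical Design

Claude

*Autonomous unpublished manuscript*

Matching quantiles estimation (MQE) is computed by alternating sorting with least squares, starting from the ordinary least-squares (OLS) estimate. With elliptical regressors, a whole ellipsoid of coefficient vectors matches the target distribution equally well, and one of them has the largest correlation with the response. We ask whether the algorithm finds that one. For a fixed number $p\ge2$ of centered elliptical regressors, under moment conditions, its first iterate does. But if no perfect match exists, its converged output is consistent for no vector at all. Under a further smoothness condition, the iterates then follow the gradient flow of a Gaussian random field on the time scale $\sqrt n$, and stop at a random local maximum. For centered jointly normal data the match is perfect, yet the final error is at least $(\log n)^{-1/2-o(1)}$, and for $p=2$ this exponent is exact. Consequently, in a linear model with two centered normal regressors and an independent nondegenerate error with four moments, the converged algorithm is consistent if and only if the error is centered normal. For normal regressors and fixed distinct responses, we also give an exact formula for the expected number of fixed points.

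KEY WORDS: Alternating minimization; Early stopping; Gaussian random field; Gradient flow; Nonidentifiability; Wasserstein distance.

## 1. INTRODUCTION

A representative portfolio should have roughly the distribution of the portfolio it represents, and ideally it should also move with it. MQE, introduced by Sgouropoulos, Yao, and Yastremiz (2015, hereafter SYY), addresses the first requirement. It chooses $\beta$ to minimize the squared distance between the quantiles of a response $Y$ and those of $\beta'X$. This criterion ignores the pairing of the observations, which enters the computation only through the OLS initial value.

In Example 2 of SYY there are two normal regressors, and the population minimizers form a circle. The computed estimates nevertheless cluster around the point of the circle that lies in the regression direction. In their Remark 1(vi), SYY suggest that little correlation is lost unless the noise is large. It is therefore natural to ask which minimizer the algorithm estimates.

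We study this question for elliptical designs of fixed dimension. When the best match is imperfect, sampling fluctuations push the iterates along the ellipsoid of minimizers. Each push has size $n^{-1/2}$. Since every iteration uses the same sample, the pushes accumulate, and the algorithm leaves the regression direction. Under a smoothness condition we identify the limit of the entire path, including its endpoint. The resulting loss of correlation can be substantial at an arbitrarily small noise-to-signal ratio.

For normal data the pushes have size about $1/n$ and come from a field that is rough on many scales. We show that this field has no zero within a logarithmic distance of the target. When $p=2$, its sign changes trap the algorithm at about that distance. We do not know whether the trapping persists for $p\ge3$.

Earlier theory for MQE concerns the values of the objective function or its global minimizer. SYY showed that the former converge and, for bounded regressors, that the latter approaches the set of population minimizers. Qin and Wu (2020) extended the method to other losses. Bernton et al. (2019) studied minimum Wasserstein estimators generally, with a limit law for a well-separated minimizer. Azadkia and Balabdaoui (2024) treated nonidentifiability in regression with unmatched data. The same iteration appears as hard EM in shuffled regression (Abid and Zou 2018). We know of no earlier result that locates its output within the set of minimizers.

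Related effects are known for other algorithms. Balanov and Bendory (2026) analyzed the persistence of the initial value in spherical $K$-means for rotation-invariant data. Li, Wang, and Arora (2022) described the slow motion of stochastic gradient descent along a manifold of minimizers, driven by fresh noise at each step.

We also use three older ideas. Gaussian fields on the sphere arise as limits of projection pursuit indices (Sun 1991). The factor $\log\log n$ and the weighted chi-squared series behind our normal case are known for a single direction (del Barrio et al. 1999; Berthet and Fort 2020). An inequality of Bai and Hsing (2005) lets us remove the pairing.

Section 2 sets up the algorithm. Sections 3 and 4 treat imperfect matches and normal data, respectively. Section 5 counts fixed points. The two theorems are proved in Appendices I and II.

## 2. THE ALGORITHM AND ITS TARGET

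Let $(Y_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X)$, where $X\in\mathbb R^p$ and $p\ge2$ is fixed. Write $\mathcal X$ for the design matrix, $\mathcal Y$ for the response vector, and $|\cdot|$ for the Euclidean norm. Put $x_\beta=\mathcal X\beta$. Let $y_\beta$ be the rearrangement of $\mathcal Y$ that is ordered like $x_\beta$, with ties in $x_\beta$ broken by index. The algorithm of SYY is

$$\beta^{(0)}=(\mathcal X'\mathcal X)^{-1}\mathcal X'\mathcal Y,\qquad \beta^{(k)}=T(\beta^{(k-1)}),\qquad T(\beta)=(\mathcal X'\mathcal X)^{-1}\mathcal X'y_\beta. \tag{2.1}$$

The map $T$ depends only on the direction of $\beta$.

Let $R_k=|y_{\beta^{(k-1)}}-x_{\beta^{(k)}}|^2/n$. The rearrangement inequality and Pythagoras' theorem give

$$R_k-R_{k+1}\ge|\mathcal X(\beta^{(k+1)}-\beta^{(k)})|^2/n. \tag{2.2}$$

There are finitely many rearrangements, so the algorithm reaches a fixed point of $T$ after finitely many steps. We denote this point by $\widehat\beta$ and the number of steps by $K_n$. Thus $\widehat\beta$ is the computed estimate, which need not be a global minimizer.

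The algorithm is equivariant under linear changes of $X$. A centered elliptical design may therefore be taken to be spherical.

*Condition A.* $X$ has a spherically symmetric density, $E(XX')=I$, $E|X|^{12}<\infty$, $EY^4<\infty$, and $\gamma=E(XY)\ne0$.

Put $\theta_0=\gamma/|\gamma|$ and $U=\theta_0'X$. Let $F$ be the distribution function of $U$, and let $Q_\xi$ denote the quantile function of a random variable $\xi$. Define

$$g=Q_Y\circ F,\qquad \kappa=E\{Ug(U)\}\ge|\gamma|,\qquad \psi(u)=g(u)-\kappa u .$$

Then

$$\int_0^1\{Q_Y(\alpha)-Q_{\beta'X}(\alpha)\}^2d\alpha=E\psi(U)^2+(|\beta|-\kappa)^2,\qquad \operatorname{corr}(Y,\beta'X)=\rho\,\frac{\theta_0'\beta}{|\beta|}, \tag{2.3}$$

where $\rho=\operatorname{corr}(Y,U)$. The population minimizers form the sphere of radius $\kappa$, and the match is perfect exactly when $E\psi(U)^2=0$. The only minimizer that retains the full correlation $\rho$ is

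$$\beta^*=\kappa\theta_0 .$$

## 3. ASYMPTOTIC PROPERTIES WHEN THE MATCH IS IMPERFECT

To describe the path of the algorithm we need some smoothness.

*Condition B.* $g$ is twice continuously differentiable on $\mathbb R$, and $E\{|X|^6\sup_{|u|\le|X|}\ddot g(u)^2\}<\infty$.

Let $\Psi(u)=\int_0^u\psi$. Under Condition B, let $H$ be the centered Gaussian field on the unit sphere $\mathbb S$ with

$$E\{H(\theta)H(\bar\theta)\}=\operatorname{cov}\{\Psi(\theta'X),\Psi(\bar\theta'X)\}.$$

Write $\nabla$ for the gradient on $\mathbb S$, and let $\vartheta$ solve

$$\dot\vartheta(t)=\kappa^{-1}\nabla H\{\vartheta(t)\},\qquad\vartheta(0)=\theta_0. \tag{3.1}$$

**Theorem 1.** Let Condition A hold, and let $n\to\infty$.

(i) In probability, $\sup_{k\ge1}\big||\beta^{(k)}|-\kappa\big|\to0$. Also $\max_{1\le k\le k_n}|\beta^{(k)}-\beta^*|\to0$ in probability whenever $k_n=o(\sqrt n)$.

(ii) If $E\psi(U)^2>0$, then for every $\beta\in\mathbb R^p$,
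$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P(|\widehat\beta-\beta|\le\delta)=0 .$$

(iii) Suppose that $E\psi(U)^2>0$ and Condition B holds. Then $\vartheta(t)$ converges almost surely to a strict local maximum $\vartheta(\infty)$ of $H$, whose law has a density on $\mathbb S$. The process $\beta^{(1+[t\sqrt n])}$ converges weakly to $\kappa\vartheta(t)$ in the uniform norm on $[0,\infty)$, and $\widehat\beta$ converges in distribution to $\kappa\vartheta(\infty)$.

The proof is in Appendix I. In the setting of (iii), the limiting fraction of the OLS correlation that survives is $\theta_0'\vartheta(\infty)$, which is less than 1 almost surely. Its law is unchanged when $\psi$ is multiplied by a positive constant, since this only changes the speed of (3.1). The loss thus depends on the shape of the mismatch and not on its size. In the next two examples $X$ is standard normal.

*Example 1.* Let $Y=\gamma'X+Z$, where $Z\sim N(\mu,\sigma^2)$ is independent of $X$ and $\mu\ne0$. Then $\psi\equiv\mu$, and $H(\theta)=\mu\theta'\xi$ for a standard normal vector $\xi$. Hence $\vartheta(\infty)$ is uniform on $\mathbb S$. However small $\mu$ and $\sigma$ are, the fitted portfolio is negatively correlated with $Y$ with probability tending to $1/2$.

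*Example 2.* Centering the response does not remove the effect. Let $Y=U+c(U^3-3U)$ with $0<c\le1/3$, so that $\rho=(1+6c^2)^{-1/2}$. Here $H$ is proportional to $\sum\xi_{ijkl}\theta_i\theta_j\theta_k\theta_l$, with independent standard normal coefficients. The law of $\vartheta(\infty)$ is the same for every $c$.

For $p=2$, the critical points of $H$ cut the circle into at most eight arcs, of lengths $L_i\le\pi$. By isotropy we may regard $\theta_0$ as uniform. The mean angle between $\theta_0$ and $\vartheta(\infty)$ is therefore $E\sum L_i^2/(4\pi)\ge\pi/8$, even when $\rho$ is arbitrarily close to 1.

*Remark 1.*

(i) By (2.3) and Theorem 1(i), one iteration is asymptotically optimal for both the match and the correlation. To first order, later iterations cannot improve the match, and they can reduce the correlation.

(ii) In practice one stops when $R_{k-1}-R_k$ falls below a tolerance. A fixed tolerance allows only $O_P(1)$ iterations, so Theorem 1(i) applies. In the setting of (iii), any tolerance $o(1/n)$ gives the limit $\kappa\vartheta(\infty)$. Indeed, $\nabla H$ does not vanish along (3.1) in finite time, so (2.2) and (A.4) below prevent stopping within $O(\sqrt n)$ steps.

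(iii) The simulations in Section 6 of SYY use nonelliptical designs with $p$ comparable to $n$. Theorem 1 does not cover them.

## 4. ASYMPTOTIC PROPERTIES FOR NORMAL DATA

For centered normal data $\psi=0$, so the field $H$ vanishes. The algorithm still moves, but more slowly.

**Theorem 2.** Let $(Y,X)$ be jointly normal with mean zero, $E(XX')=I$, and $0<\rho<1$. Then $|\widehat\beta|=\kappa+O_P(n^{-1/2})$. For every $\varepsilon>0$, the following hold with probability tending to 1.

(i) For each fixed $p\ge2$, the map $T$ has no fixed point within distance $(\log n)^{-1/2-\varepsilon}$ of $\beta^*$, and $K_n\ge n(\log n)^{-1/2-\varepsilon}$.

(ii) For $p=2$, $\sup_{k\ge1}|\beta^{(k)}-\beta^*|\le(\log n)^{-1/2+\varepsilon}$.

In particular, for $p=2$,
$$|\widehat\beta-\beta^*|=(\log n)^{-1/2+o_P(1)} .$$

The proof is in Appendix II. Together, the two theorems characterize the normal distribution.

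**Corollary 1.** Let $X\sim N(0,I_2)$ and $Y=\gamma'X+Z$ with $\gamma\neq0$, where $Z$ is nondegenerate, independent of $X$, and has a finite fourth moment. Then $\widehat\beta$ converges in probability to a constant vector if and only if $Z$ is normal with mean zero. In that case the limit is $\beta^*$.

*Proof.* Sufficiency follows from Theorem 2(ii). Conversely, convergence forces $E\psi(U)^2=0$ by Theorem 1(ii), so $Y\sim N(0,\kappa^2)$. Dividing the characteristic function of $Y$ by that of $\gamma'X$ shows that $Z$ is centered normal. □

*Remark 2.*

(i) Theorem 2 covers Example 2 of SYY. The estimates do concentrate at the point around which SYY saw them cluster. At full convergence, however, their length has error $O_P(n^{-1/2})$ while their direction converges only logarithmically.

(ii) The exponent has the following origin. The proof represents the tangential step, multiplied by $n$, as a sum of about $\log n$ independent fields. The $k$th has variance of order $1/k$ and varies over angles of order $k^{-1/2}$. The sum is nearly constant over angles well below $(\log n)^{-1/2}$, and changes sign over angles well above it.

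(iii) The upper bound uses the ordering of the circle. Consistency of $\widehat\beta$ for normal data with $p\ge3$ remains open.

## 5. THE NUMBER OF FIXED POINTS

The field $H$ has finitely many local maxima, but this does not reflect the number of places where the algorithm can stop. In this section the responses are fixed numbers $y_1<\cdots<y_n$, as when they are quantiles of a known target. Let $N$ be the number of fixed points of $T$. Let $W$ be the cosine of the angle between $y=(y_1,\ldots,y_n)'$ and a sorted standard normal sample. This is an uncentered analog of the correlation used by Shapiro and Francia (1972).

**Proposition 1.** If $\mathcal X$ has independent standard normal entries and $2\le p<n$, then

$$EN=\frac{2\sqrt\pi\,\Gamma\{(n-1)/2\}}{\Gamma(p/2)\,\Gamma\{(n-p)/2\}}\;E\left[\left\{\frac{\max(W,0)}{\sqrt{1-W^2}}\right\}^{p-1}\right]. \tag{5.1}$$

Suppose further that $p$ is fixed and that the empirical law of $y$ converges in $L_2$-Wasserstein distance to a nondegenerate law that is not centered normal. Then, with $\kappa$ and $\psi$ defined from that law,

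$$EN\sim\frac{2\sqrt\pi}{\Gamma(p/2)}\left\{\frac{n\kappa^2}{2E\psi(U)^2}\right\}^{(p-1)/2}.$$

*Proof.* Let $v$ be the direction of the projection of $y$ on the column space of $\mathcal X$. Fixed points correspond to rearrangements of $y$ that are ordered like their own projections. By symmetry, $EN=n!\,P(v_1<\cdots<v_n)$.

The law of $v$ is invariant under orthogonal maps fixing $y$. Its angle $\omega$ with $y$ is acute, and $\cos^2\omega$ has the Beta$\{p/2,(n-p)/2\}$ law. Thus $\omega$ has density $2\cos^{p-1}\omega\,\sin^{n-p-1}\omega/B\{p/2,(n-p)/2\}$. For a uniform direction, the angle has density $\sin^{n-2}\omega/B\{1/2,(n-1)/2\}$. The ratio is the density of $v$ with respect to the uniform law; in particular, ties have probability zero. A uniform direction is increasing with probability $1/n!$, and given this it is distributed as the direction of a sorted normal sample. This proves (5.1).

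For the second claim, $W\to w=\kappa/\{\kappa^2+E\psi(U)^2\}^{1/2}\in(0,1)$ in probability. Sorting is 1-Lipschitz, so Gaussian concentration makes $P\{W>(1+w)/2\}$ exponentially small. There are at most $n^{2p}$ strict orderings of the vectors $\mathcal X\beta$, so $N\le n^{2p}$. Applying this bound and (5.1) in dimension $2p-1$ shows that the integrand in (5.1) has a polynomially bounded second moment. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$. Bounded convergence and Stirling's formula finish the proof. □

Fine polyhedral approximations of a smooth body similarly have more equilibria than the body itself; see Domokos, Lángi, and Szabó (2012).

## APPENDIX I: PROOF OF THEOREM 1

Write $\Pi_\theta=I-\theta\theta'$ and $\widehat\Sigma=\mathcal X'\mathcal X/n$. Let $\mathbb G_n$ be the centered empirical process and $\mathbb G$ its Gaussian limit. We use $\|\cdot\|_q$ for the $L_q$ norm and $C$ for constants not depending on $n$. Spherical symmetry gives $E(\Pi_\theta X\mid\theta'X)=0$. Define

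$$D_n(\theta)=n^{-1/2}\Pi_\theta\mathcal X'(y_\theta-\kappa x_\theta),\qquad D(\theta)=\mathbb G\{\psi(\theta'x)\Pi_\theta x\}.$$

**Lemma A.1.** Under Condition A, $D$ has a continuous version, and $D_n$ converges weakly to $D$ in the uniform norm on $\mathbb S$.

*Proof.* For $0\le\alpha\le1$, put
$$B_n(\theta,\alpha)=\mathbb G_n\big[1\{F(\theta'x)>1-\alpha\}\Pi_\theta x\big].$$
The coordinates of these functions have mean zero, form a Vapnik–Chervonenkis (VC) class with envelope $|x|$, and are $L_2$-continuous in $(\theta,\alpha)$. Hence $B_n$ converges weakly to a continuous Gaussian field $B$, jointly with $\sqrt n(\widehat\Sigma-I)$.

For a subclass with second moments at most $\sigma^2\le E|X|^2$, Corollary 5.1 of Chernozhukov, Chetverikov, and Kato (2014) gives
$$E\sup_f|\mathbb G_nf|\le C\Big\{\sigma\sqrt{\log(C/\sigma)}+n^{-1/2}\big\|\max_i|X_i|\big\|_2\log(C/\sigma)\Big\}.$$
Here $\|\max_i|X_i|\|_2\le Cn^{1/12}$. For levels up to $\alpha$, Hölder's inequality bounds the second moments by $C\alpha^{5/6}$. Summing over dyadic $\alpha\ge1/n$ yields

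$$\sup_{\theta,\alpha}|B_n(\theta,\alpha)|/\max(\alpha,1/n)^{2/5}=O_P(1). \tag{A.1}$$

Passing to the limit, $\sup|B(\theta,\alpha)|/\alpha^{2/5}<\infty$ almost surely.

Let $L_n(\theta,j)$ be $n^{-1/2}$ times the sum of $\Pi_\theta X_i$ over the $j$ indices ranked highest in $x_\theta$. Let $\alpha_j(\theta)$ be the probability of the open half-space beyond the $j$th highest projection. No hyperplane contains more than $p$ observations, so uniformly in $\theta$ and $j\geq1$,
$$L_n(\theta,j)=B_n\{\theta,\alpha_j(\theta)\}+O_P(n^{-5/12}).$$
The uniform law of large numbers for half-spaces gives $\sup_{\theta,j}|\alpha_j(\theta)-j/n|=o_P(1)$. By the relative VC inequality (Boucheron, Bousquet, and Lugosi 2005, Section 5.1), with probability tending to 1 every half-space containing at most $j$ observations has probability at most $C(j+\log n)/n$, for all $j$. Together with (A.1), this gives, uniformly,

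$$|L_n(\theta,j)|\le O_P(1)(j/n)^{1/3}. \tag{A.2}$$

Let $N_s=\#\{i:Y_i>s\}$. The positive part of $y_\theta$ satisfies
$$n^{-1/2}\Pi_\theta\mathcal X'(y_\theta)_+=\int_0^\infty L_n(\theta,N_s)\,ds .$$
By asymptotic equicontinuity, the integrand equals $B_n\{\theta,P(Y>s)\}+o_P(1)$ uniformly. This handles any bounded range $0\le s\le M$. The remaining range is controlled by (A.2) and
$$E\int_M^\infty(N_s/n)^{1/3}ds\le\int_M^\infty P(Y>s)^{1/3}ds\le CM^{-1/3}.$$
The weak limit is therefore
$$\int_0^\infty B\{\theta,P(Y>s)\}\,ds=\mathbb G\{g(\theta'x)_+\Pi_\theta x\},$$
where the integral converges uniformly in $\theta$. The negative part is treated in the same way, using the lowest ranks. It remains to subtract $\kappa\Pi_\theta\sqrt n(\widehat\Sigma-I)\theta$. □

**Lemma A.2.** Under the assumptions of Theorem 1(iii), $H$ is almost surely $C^2$ with $\nabla H=D$. The flow (3.1) converges to a local maximum with negative definite Hessian, and the law of this point is absolutely continuous.

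*Proof.* Take $H(\theta)=\mathbb G\Psi(\theta'x)$ on the unit ball. By Condition B, its second mean-square derivatives are Lipschitz in $L_2$. Kolmogorov's criterion gives a $C^2$ version, whose gradient on $\mathbb S$ is $D$.

The covariance is rotation invariant. Hence the spherical harmonic coefficients of $H$ are independent, with variances depending only on the degree. Since
$$E|D(\theta)|^2=E\{\psi(\theta'X)^2|\Pi_\theta X|^2\}>0,$$
some degree $m\ge1$ has positive variance. The gradients of the harmonics of degree $m$ span each tangent space, because their span is nonzero and invariant under orthogonal maps fixing the point.

Condition on all other degrees. The pairs consisting of a degree-$m$ coefficient vector and a critical point then form a $C^1$ manifold with the dimension of the coefficient space. Apply Sard's theorem to its projection on that space. It follows that almost surely all critical points of $H$ are nondegenerate, and hence finite in number.

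Every trajectory thus converges to a critical point. By the stable manifold theorem, the starting points attracted to critical points other than local maxima form a null set. Isotropy and Fubini's theorem show that this set contains $\theta_0$ with probability zero. They also show that any fixed null set almost surely contains no critical point, which gives absolute continuity. □

*Proof of Theorem 1.* For each $\theta\in\mathbb S$, $x_\theta'y_\theta/n$ is the inner product of two empirical quantile functions, and tends to $\kappa$. It is also a maximum of linear functions of $\theta$, with Lipschitz constant $O_P(1)$. Hence $c_n(\theta)=x_\theta'(y_\theta-\kappa x_\theta)/n$ is $o_P(1)$ uniformly. Since $\widehat\Sigma^{-1}=I+O_P(n^{-1/2})$, uniformly in $\theta$,

$$\begin{aligned}T(\theta)&=\kappa\theta+\widehat\Sigma^{-1}\{c_n(\theta)\theta+n^{-1/2}D_n(\theta)\}\\&=\{\kappa+c_n(\theta)\}\theta+n^{-1/2}D_n(\theta)+o_P(n^{-1/2}).\end{aligned} \tag{A.3}$$

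The directions $\theta^{(k)}=\beta^{(k)}/|\beta^{(k)}|$ therefore satisfy, uniformly in $k$,

$$\theta^{(k+1)}=\theta^{(k)}+n^{-1/2}\{\kappa^{-1}D_n(\theta^{(k)})+o_P(1)\}. \tag{A.4}$$

As $\theta^{(0)}\to\theta_0$, (A.3) and (A.4) prove (i).

At the terminal direction, (A.4) gives $D_n(\widehat\beta/|\widehat\beta|)=o_P(1)$. Consider a closed cap around a fixed $\theta$. The upper limit of the probability that the terminal direction lies in the cap is at most the probability that $D$ has a zero there. As the cap shrinks, the latter tends to $P\{D(\theta)=0\}$, which is zero if $E\psi(U)^2>0$. Since $|\widehat\beta|\to\kappa$, this proves (ii).

For (iii), use an almost sure representation of these convergences. Then (A.4) is an Euler scheme for (3.1) with a uniformly vanishing error in the vector field. Gronwall's inequality gives convergence on every bounded time interval. By Lemma A.2, near $\vartheta(\infty)$,
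$$\{\theta-\vartheta(\infty)\}'\nabla H(\theta)\le-c|\theta-\vartheta(\infty)|^2$$
for some random $c>0$. Fix a small $\delta$. For large $n$, a step from a point at distance between $\delta/2$ and $\delta$ from $\vartheta(\infty)$ reduces that distance. A step from a closer point cannot take it beyond $\delta$. The scheme enters this neighborhood in bounded time and never leaves it. Letting $\delta\downarrow0$ proves (iii). □

## APPENDIX II: PROOF OF THEOREM 2

Rescale $Y$ to have variance 1, so that $\kappa=1$ and $\beta^*=\theta_0$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $h_k$ be the orthonormal Hermite polynomials. Let $P_0$ be the law under which $\mathcal X$ and $\mathcal Y$ are independent with their original marginals.

The first lemma is due to Bai and Hsing (2005); see also Jiao, Wu, and Xu (2025). We include a short proof.

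**Lemma A.3.** If an event $\mathcal E$ is invariant under permutations of $\mathcal Y$, then
$$P(\mathcal E)^2\le P_0(\mathcal E)\prod_{k\ge1}(1-\rho^{2k})^{-1}.$$

*Proof.* By Mehler's formula,
$$\frac{dP}{dP_0}=\sum_{k_1,\ldots,k_n}\rho^{k_1+\cdots+k_n}\prod_ih_{k_i}(\theta_0'X_i)h_{k_i}(Y_i).$$
Let $L$ be its average over permutations of $\mathcal Y$, so that $P(\mathcal E)=E_0(L1_{\mathcal E})$. By orthonormality, each permutation orbit of $(k_1,\ldots,k_n)$ contributes $\rho^{2\sum k_i}$ to $E_0L^2$. The orbits are integer partitions with at most $n$ parts, so $E_0L^2$ is at most the stated product. Apply the Cauchy–Schwarz inequality. □

The map $T$ is unchanged by permuting $\mathcal Y$. Statements about $T$ that hold with probability tending to 1, and $O_P$ bounds, thus pass from $P_0$ to $P$. In the remaining lemmas we work under $P_0$. For any vector $a$ that is a function of $(x_\theta,\mathcal Y)$,

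$$\Pi_\theta\mathcal X'a\mid(x_\theta,\mathcal Y)\ \sim\ N(0,|a|^2\Pi_\theta). \tag{A.5}$$

Counting the expected crossings of a level $u$ along the arc from $\theta$ to $\bar\theta$ gives

$$P\{1(\theta'X\le u)\ne1(\bar\theta'X\le u)\}\le C|\theta-\bar\theta|\varphi(u). \tag{A.6}$$

The next lemma transfers bounds from a net to all directions, despite the jumps caused by sorting. For a nondecreasing function $\chi$, applied coordinatewise, put
$$m_1(\theta)=\mathcal X'\chi(y_\theta),\qquad m_2(\theta)=\mathcal X'\chi(x_\theta),\qquad V_\chi(\theta)=\Pi_\theta\{m_1(\theta)-m_2(\theta)\}.$$

**Lemma A.4.** Suppose that $|m_1|,|m_2|\le M$ and that $m_2$ is $M$-Lipschitz on $\mathbb S$. Fix an $s^2$-net of $\mathbb S$, where $0<s<1$. For every $\theta\in\mathbb S$ and unit vector $e\perp\theta$, some net point $\bar\theta$ within $3s$ of $\theta$ satisfies
$$e'V_\chi(\theta)\le e'V_\chi(\bar\theta)+CMs.$$

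*Proof.* Choose $\bar\theta$ with $|\bar\theta-\theta-se|\le2s^2$. The rearrangement inequality gives $(\bar\theta-\theta)'\{m_1(\bar\theta)-m_1(\theta)\}\ge0$. Hence $e'm_1(\theta)\le e'm_1(\bar\theta)+4Ms$. The changes in $m_2$ and in the projection contribute at most $CMs$. □

Put $\ell=\log n$ and $\tau=\ell^{-26}$. Define $b>0$ by $n\varphi(b)=\ell^A$, where $A\ge28$ will be chosen depending only on $p$. Then $b^2\sim2\ell$. Divide $(-b,b]$ into at most $\ell^9$ bins $I_j=(a_j,a_j+\eta]$, with $\ell^{-8}\le\eta\le2\ell^{-8}$. Define

$$f_{\theta j}(x,y)=\frac{1(\theta'x\le a_j)-1(y\le a_j)}{\sqrt{\varphi(a_j)}},\qquad w_{\theta j}(x)=\frac{1(\theta'x\in I_j)\,\Pi_\theta x}{\sqrt{\varphi(a_j)}},$$

$$\Xi_n(\theta)=\sum_j\mathbb G_nf_{\theta j}\,\mathbb G_nw_{\theta j},\qquad \Xi(\theta)=\sum_j\mathbb Gf_{\theta j}\,\mathbb Gw_{\theta j}.$$

Let $\mathcal N$ be any $\tau$-net of $\mathbb S$ with $O(\tau^{1-p})$ points, and let $\theta^\circ$ be a point of $\mathcal N$ nearest to $\theta$.

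**Lemma A.5.** If $A$ is large enough, $\mathbb G$ can be coupled with each sample so that, uniformly in $\theta\in\mathbb S$,
$$n\Pi_\theta T(\theta)=\Xi(\theta^\circ)+O_P(1),\qquad\theta'T(\theta)=1+O_P(n^{-1/2}).$$

*Proof.* Call an event *very likely* if its complement has probability $O(n^{-c})$ for every $c$, uniformly in its deterministic parameters. For example, it is very likely that all $|X_i|$ and $|Y_i|$ are at most $\ell$.

Let $\chi_0$ clip its argument to $[-b,b]$, and let $\chi_1(u)=u-\chi_0(u)$. Put $r_\theta=y_\theta-x_\theta$ and
$$V(\theta)=\Pi_\theta\mathcal X'r_\theta=V_{\chi_0}(\theta)+V_{\chi_1}(\theta).$$
A *matched pair* $(u,v)$ consists of corresponding coordinates of $x_\theta$ and $y_\theta$.

*Step 1: the tails.* The expected number of indices with $|X_i|>b$ or $|Y_i|>b$ is at most $Cb^p\ell^A$. With probability tending to 1 there are at most $J=[\ell^{A+p}]$ of them. On that event, for every $\theta$, $\chi_1(y_\theta)-\chi_1(x_\theta)$ equals the following vector $z_\theta$. Its entries are $(v-b)_+-(u-b)_+$ at the $J$ highest matched pairs, the mirror expression at the $J$ lowest, and zero elsewhere.

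By Rényi's representation, the $j$th largest of $n$ standard normal variables is distributed as $\lambda(\sum_{i=j}^ne_i/i)$. Here the $e_i$ are independent standard exponentials and $\lambda(s)=\Phi^{-1}(1-e^{-s})$. Mills' inequality shows that $(\lambda-b)_+$ is $1/b$-Lipschitz. For $q\ge2$, the entry of $z_\theta$ at the $j$th rank from either end therefore has $L_q$ norm at most $C_q/(b\sqrt j)$. By Minkowski's inequality and (A.5),
$$\|\Pi_\theta\mathcal X'z_\theta\|_q\le C_q\|z_\theta\|_q\le C_q\sqrt{\log J}/b=O(\ell^{-1/3}).$$

Apply Lemma A.4 to $\chi_1$, with $M=J\ell^2$ and $s=1/(M\ell)$. The size of the net is bounded by a power of $\ell$. A union bound with $q$ large gives $\sup_\theta|V_{\chi_1}(\theta)|=o_P(1)$.

*Step 2: linearization in one direction.* Fix $\theta$. Let $F_1$ and $F_2$ be the empirical distribution functions of $x_\theta$ and $\mathcal Y$, and let $\Delta=F_1-F_2$. Then $\Xi_n(\theta)=\Pi_\theta\mathcal X'\tilde r$, where $\tilde r_i=\Delta(a_j)/\varphi(a_j)$ if $\theta'X_i\in I_j$, and $\tilde r_i=0$ outside the bins.

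Apply Bernstein's inequality to the intervals with endpoints $\Phi^{-1}(i/n)$, and use monotonicity. Very likely, for every interval of normal probability $\mu$, both empirical probabilities are within $C(\ell\sqrt{\mu/n}+\ell^2/n)$ of $\mu$. We work on this event.

For $|u|\le b$ put $d(u)=\ell/\sqrt{n\varphi(u)}$, which is at most $\eta$. Within distance $O(\eta)$ of $u$, three estimates hold:

- the density equals $\varphi(u)\{1+O(b\eta)\}$;
- $F_1-\Phi$ and $F_2-\Phi$ are $O\{\varphi(u)d(u)\}$;
- the increments of $F_1-\Phi$ and $F_2-\Phi$ are $O\{\varphi(u)d(u)\sqrt\eta\}$.

A matched pair satisfies $F_1(u)=F_2(v)$. If $u\in I_j$, the first two estimates give $|v-u|\le Cd(u)$. Since $\Delta(u)=F_2(v)-F_2(u)$, the first and third then give
$$\Delta(a_j)/\varphi(a_j)=v-u+O\{d(u)\sqrt\eta\}.$$
The bin $I_j$ contains at most $Cn\varphi(a_j)\eta$ points. Hence the sum of $d(u)^2$ over all binned points is at most $C\ell^2b$, and the squared errors above total at most $C\eta\ell^2b$.

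The quantities $\chi_0(v)-\chi_0(u)$ and $(v-u)1(|u|\le b)$ differ only for pairs separated by $b$ or $-b$. There are at most $n|\Delta(b)|+n|\Delta(-b)|\le Cn\varphi(b)d(b)$ such pairs. Each discrepancy is at most $Cd(b)$. For $|u|\le b$ this was shown above. For $u>b\ge v$ it follows from $F_2(v)\ge F_1(b)$, and the lower end is symmetric. These pairs add at most $C\ell^2d(b)$ to the squared error.

Thus, very likely, $|\chi_0(y_\theta)-\chi_0(x_\theta)-\tilde r|\le\ell^{-2}$. By (A.5), very likely,

$$|V_{\chi_0}(\theta)-\Xi_n(\theta)|\le1/\ell. \tag{A.7}$$

*Step 3: uniformity.* Truncating $w_{\theta j}$ to $|x|\le\ell$ preserves its zero mean and very likely changes no sample value. After truncation, all $f_{\theta j}$ and $w_{\theta j}$ have bounded variances and are bounded by $\sqrt n\,\ell^{1-A/2}$. By (A.6), their increments over $|\theta-\bar\theta|\le2\tau$ have variances at most $C\ell^2\tau$.

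By Bernstein's inequality, very likely the factors in $\Xi_n$ are $O(\ell)$, and their increments are $O(\ell^2\sqrt\tau+\ell^{3-A/2})=O(\ell^{-11})$. Summing over the bins gives

$$|\Xi_n(\theta)|\le C\ell^{11},\qquad|\Xi_n(\theta)-\Xi_n(\bar\theta)|\le C/\ell. \tag{A.8}$$

Very likely, (A.7) and (A.8) hold simultaneously on the union of $\mathcal N$ and an $n^{-4}$-net. Apply Lemma A.4 to $\chi_0$, with $M=n\ell^2$ and $s=n^{-2}$. For all $\theta$ and all unit $e\perp\theta$, it gives $e'V_{\chi_0}(\theta)\le e'\Xi_n(\theta^\circ)+C/\ell$. Also $|\theta'\Xi_n(\theta^\circ)|\le C\tau\ell^{11}$. Together with Step 1,

$$\sup_\theta|V(\theta)-\Xi_n(\theta^\circ)|=o_P(1). \tag{A.9}$$

*Step 4: Gaussian coupling.* We use Yurinskii's coupling (Pollard 2002, Chapter 10). Let $\xi_i$ be independent centered vectors in $\mathbb R^\nu$, let $\delta>0$, and put $\epsilon=\nu\delta^{-3}\sum_iE|\xi_i|^3$. Then $\sum_i\xi_i$ can be coupled to within $3\delta$ of a normal vector with the same mean and covariance, except with probability at most $C\epsilon(1+|\log\epsilon|/\nu)$.

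Apply this to the vector of all $\mathbb G_nf_{\theta j}$ and $\mathbb G_nw_{\theta j}$ with $\theta\in\mathcal N$. Its dimension $\nu$ is bounded by a power of $\ell$ that does not depend on $A$. Each function has third absolute moment at most $C\varphi(b)^{-1/2}$. Taking $\delta=\ell^{-11}$ gives $\epsilon\le C\nu^{5/2}\ell^{33-A/2}$, which tends to zero for large $A$. Summing products over the bins as in (A.8), we obtain $\max_{\mathcal N}|\Xi_n-\Xi|=o_P(1)$.

*Step 5: the least-squares update.* Steps 1 and 2 give $|r_{\theta_0}|^2=O_P(\ell^3)$. The function $|r_\theta|^2$ is a minimum of finitely many quadratics, with spherical gradient $-2V(\theta)$ almost everywhere. So (A.8) and (A.9) give $\sup_\theta|r_\theta|^2=O_P(\ell^{11})$. Consequently, uniformly in $\theta$,
$$2x_\theta'r_\theta=|\mathcal Y|^2-|x_\theta|^2-|r_\theta|^2=O_P(\sqrt n).$$
The lemma now follows from
$$n\{T(\theta)-\theta\}=\widehat\Sigma^{-1}\{V(\theta)+(x_\theta'r_\theta)\theta\}$$
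and $\widehat\Sigma^{-1}=I+O_P(n^{-1/2})$. □

For $p=2$, let $\theta_t$ be $\theta_0$ rotated counterclockwise through the angle $t$, and let $\dot\theta_t$ be its derivative.

**Lemma A.6.**

(i) If $0<\varepsilon<1/2$ and $|\theta-\theta_0|\le2\ell^{-1/2-\varepsilon}$, then $\|\Xi(\theta)-\Xi(\theta_0)\|_q\le C_{q,\varepsilon}\ell^{-\varepsilon/4}$ for every $q\ge2$.

(ii) $\Xi(\theta_0)/\sqrt{2\log\ell}$ converges in distribution to $N(0,\Pi_{\theta_0})$.

(iii) Let $p=2$ and $0<\alpha<1/2$. Fix $m$, and put $t_i=i\ell^{-\alpha}/m$ for $i=\pm1,\ldots,\pm m$. The variables $\dot\theta_{t_i}'\Xi(\theta_{t_i})/\sqrt{2\log\ell}$ converge jointly to $\sqrt{2\alpha}\,\xi_0+\sqrt{1-2\alpha}\,\xi_i$, where the $\xi$'s are independent standard normal.

*Proof.* Let $(\tilde x,\tilde y)$ be a second standard normal argument, and put
$$\Lambda_\theta(u)=\{1(\theta'\tilde x\le u)-1(\tilde y\le u)\}/\varphi(u).$$
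Since $f_{\theta j}$ and $w_{\theta j}$ are orthogonal, $\Xi(\theta)$ is the double Wiener integral of the kernel
$$\mathcal K_\theta=\sum_j1(\theta'x\in I_j)\Lambda_\theta(a_j)\Pi_\theta x .$$
The $L_q$ norm of a double Wiener integral is at most $C_q$ times the $L_2$ norm of its kernel (Janson 1997, Chapters 5 and 7). Direct calculation gives

$$\varphi(u)\|\Lambda_\theta(u)\|_2^2=\frac{2\Phi(u)\{1-\Phi(u)\}}{\varphi(u)}\le\frac C{1+|u|}. \tag{A.10}$$

The integral of the left side over $[-b,b]$ is $2\log\ell+O(1)$. If $|u|\le b$, and $|v-u|$, $|\bar v-u|$ and $|\theta-\bar\theta|$ are all at most $s\le1/b$, then

$$\varphi(u)\|\Lambda_\theta(v)-\Lambda_{\bar\theta}(\bar v)\|_2^2\le Cs. \tag{A.11}$$

Indeed, the change of numerator contributes $Cs$ by (A.6), and the change of denominator contributes $Cs^2(1+|u|)$ by (A.10).

For (i), put $t=2\ell^{-1/2-\varepsilon}$ and $R=\ell^{\varepsilon/6}$. Consider first the region $|\Pi_{\theta_0}x|>R$. If $|\theta'x|\le b$ there, then $|\Pi_\theta x|>R-1$. As $\theta'x$ and $\Pi_\theta x$ are independent, this region contributes $O(e^{-R^2/4}\log\ell)$ to the squared norm of each of $\mathcal K_\theta$ and $\mathcal K_{\theta_0}$.

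On the complementary region, wherever either kernel is nonzero,
$$|\theta'x-\theta_0'x|\le2tR,\qquad|\Pi_\theta x-\Pi_{\theta_0}x|\le Ctb.$$
Use (A.11) with $s=2tR+\eta$ where both projections lie in $[-b,b]$. Use (A.10) on the boundary strips, of width at most $s$, where only one does. This gives
$$\|\mathcal K_\theta-\mathcal K_{\theta_0}\|_2^2\le C(R^2sb+t^2b^2\log\ell+e^{-R^2/4}\log\ell)\le C\ell^{-\varepsilon/2},$$
which proves (i).

For (ii) and (iii), write $u=\theta'x$ and $\mathcal K^1_\theta=1(|u|\le b)\Lambda_\theta(u)\Pi_\theta x$. By (A.11), $\|\mathcal K_\theta-\mathcal K_\theta^1\|_2^2\le C\eta b$. The identity $\int_{-\infty}^uh_k\varphi=-k^{-1/2}h_{k-1}(u)\varphi(u)$ gives
$$\Lambda_\theta(u)=\sum_{k\ge1}k^{-1/2}h_{k-1}(u)\{h_k(\tilde y)-h_k(\theta'\tilde x)\}.$$
Let $\mathcal K^2_\theta$ be $\Pi_\theta x$ times the sum of the terms with $k\le\ell$, with no restriction on $u$. Both $\mathcal K^1_\theta$ and $\mathcal K^2_\theta$ have squared norm $2(p-1)\log\ell+O(1)$. Their inner product is
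$$2(p-1)\sum_{k\le\ell}k^{-1}E\{h_{k-1}(U)^21(|U|\le b)\}=2(p-1)\log\ell+O(1).$$
To see the last equality, note that $E\{U^2h_{k-1}(U)^2\}=2k-1$, so each expectation is within $2k/b^2$ of 1. Thus $\|\mathcal K_\theta-\mathcal K^2_\theta\|_2=O(1)$, and

$$\Big\|\Xi(\theta)-\sum_{k\le\ell}k^{-1}\{\zeta_k-Z_k(\theta)\}\nabla Z_k(\theta)\Big\|_2\le C, \tag{A.12}$$

where $\zeta_k=\mathbb Gh_k(y)$ and $Z_k(\theta)=\mathbb Gh_k(\theta'x)$. The variables $\zeta_k$ and fields $Z_k$ are mutually independent, and $Z_k$ has covariance $(\theta'\bar\theta)^k$.

The summands in (A.12) are therefore independent and centered, with covariance $2\Pi_\theta/k$ and third absolute moment $O(k^{-3/2})$. Lyapunov's theorem proves (ii).

For $p=2$, put $c_k(t)=\cos^kt$. By Wick's formula, the tangential components of the $k$th summand at angular separation $t$ have covariance
$$k^{-2}\big[-\{1+c_k(t)\}\ddot c_k(t)-\dot c_k(t)^2\big].$$
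For small $t$, this is $2/k+O(t^2)$ when $kt^2\le1$, and $O(t^2e^{-kt^2/2})$ otherwise. For $t$ of order $\ell^{-\alpha}$, the sum over $k\le\ell$ is $4\alpha\log\ell+O(1)$. The variances sum to $2\log\ell+O(1)$. Lyapunov's theorem now gives (iii). □

*Proof of Theorem 2.* The assertion about $|\widehat\beta|$ follows from Lemmas A.5 and A.3. We may assume that $\varepsilon<1/2$.

For (i), put $\delta=\ell^{-1/2-\varepsilon}$. Combine Lemma A.5 with Lemma A.6(i), taking $q$ large and using a union bound over $\mathcal N$. Under $P_0$ we obtain
$$\sup_{|\theta-\theta_0|\le\delta}|n\Pi_\theta T(\theta)-\Xi(\theta_0)|=O_P(1).$$
By Lemma A.6(ii), with probability tending to 1,

$$0<n|\Pi_\theta T(\theta)|\le\log\ell\quad\text{and}\quad\theta'T(\theta)\ge1/2\qquad\text{whenever }|\theta-\theta_0|\le\delta. \tag{A.13}$$

By Lemma A.3 the same is true under $P$. On this event no fixed point has its direction in the cap, so none lies within $\delta/2$ of $\beta^*$. Under $P$, the OLS direction is within $O_P(n^{-1/2})$ of $\theta_0$. The iterates must leave the cap, and by (A.13) their directions move by at most $2\log\ell/n$ per step inside it. Hence $K_n\ge n\delta/(4\log\ell)$ with probability tending to 1. Since $\varepsilon$ is arbitrary, (i) follows.

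For (ii), note that $\mathcal X'y_{\theta_t}$ maximizes $\theta_t'v$ over the convex hull of the points $\mathcal X'y$, where $y$ ranges over the rearrangements of $\mathcal Y$. As $t$ increases, this maximizer moves counterclockwise around the boundary of that polygon. Since $(\mathcal X'\mathcal X)^{-1}$ has positive determinant, $T(\theta_t)$ also moves counterclockwise around a convex polygon. This polygon surrounds the origin with probability tending to 1, because $\sup_\theta|T(\theta)-\theta|=o_P(1)$ by (A.3). The polar angle $\omega(t)$ of $T(\theta_t)$, measured from $\theta_0$ and chosen near $t$, is then nondecreasing.

Take $\alpha=1/2-\varepsilon/2$, and include the points $\theta_{t_i}$ of Lemma A.6(iii) in $\mathcal N$. The sign of $\omega(t)-t$ is that of $\dot\theta_t'T(\theta_t)$. By Lemmas A.5 and A.6(iii),
$$P_0\{\omega(t_i)\ge t_i\text{ for }i=1,\ldots,m\}\to E\left[\Phi\Big(\xi_0\sqrt{\tfrac{2\alpha}{1-2\alpha}}\Big)^m\right].$$
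This limit tends to zero as $m\to\infty$. The same argument applies to the negative indices, with the inequality reversed.

Apply Lemma A.3. Outside an event whose upper limiting $P$-probability vanishes as $m\to\infty$, there are points $t_-<0<t_+$ among the $t_i$ with $\omega(t_-)>t_-$ and $\omega(t_+)<t_+$. By monotonicity, $\omega$ maps $[t_-,t_+]$ into itself. The OLS angle is $O_P(n^{-1/2})$, so it lies in this interval with probability tending to 1. All later angles then lie in $[-\ell^{-\alpha},\ell^{-\alpha}]$.

Finally, $\theta'T(\theta)=1+O_P(n^{-1/2})$ uniformly by Lemmas A.5 and A.3, and $\Pi_\theta T(\theta)=O_P(n^{-1/2})$ uniformly by (A.3). The lengths of all iterates with $k\ge1$ are therefore $1+O_P(n^{-1/2})$. Letting $m\to\infty$ proves (ii). □
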